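# A Note on Testing Monotonicity by Induction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short and unconditional proof that the algorithm of Goldreich, Goldwasser and Ron tests monotonicity of Boolean functions on $\{0,1\}^n$. It rests on the known, tight fact that such a function can be made monotone by changing at most one value per violated edge. We prove this fact by induction on $n$, using one majority vote in the induction step.

## 1 Introduction

A function $f:\{0,1\}^n\to\{0,1\}$ is *monotone* if changing an input bit from 0 to 1 never decreases its value. A pair of adjacent strings on which the value does decrease is a *violated edge*. Goldreich, Goldwasser and Ron [6] proposed to test monotonicity by picking random strings and looking for violated edges next to them. Their main theorem says that $2n^2/\epsilon$ such trials detect any function that is $\epsilon$-far from monotone, provided that a conjecture on disjoint paths in the Boolean lattice holds. The conjecture was later proved (see Lehman and Ron [9]).

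The simplest earlier analysis that we know is due to Goldreich, Goldwasser, Lehman, Ron and Samorodnitsky [7]. It sorts the values of $f$ along each of the $n$ directions in turn. Its main lemma, proved by examining two-dimensional faces, is that sorting in one direction does not increase the number of violated edges in another. One may instead show that sorting preserves monotonicity in the other directions and does not increase the distance between two functions, and then telescope (see [4, 8] for uses of these facts). Both versions change up to two values per violated edge. The tight bound of one value per edge is due to Raskhodnikova [10], and Bhattacharyya [1] gave another proof of it. Arbitrary ranges were handled by Chakrabarty and Seshadhri [3], using alternating paths.

Here we obtain the tight bound directly. We repair the two halves of the cube recursively, and then overwrite all edges on which the repaired halves conflict with *one common constant*. Either constant yields a monotone function, and the better of the two is cheap enough. This is the entire argument. It uses no matchings or paths, and since the halves are already monotone when they are joined, it needs no lemma on how one direction affects the violations in another.

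Our contribution is this proof, rather than the bound. Induction on half-cubes is the standard route to the undirected edge-isoperimetric inequality, and the closure of monotone functions under AND and OR also underlies the sorting of [7]. Our comparison is with the two sorting arguments above; we have not examined the proofs in [1, 10].

## 2 Preliminaries

An *edge* is a pair $(x,y)$ of $n$-bit strings such that $y$ is obtained from $x$ by changing a single 0 to 1. We call $y$ an *upper neighbor* of $x$, and $x$ a *lower neighbor* of $y$. The function $f$ *violates* this edge if $f(x)=1$ and $f(y)=0$. We denote the number of violated edges by $\mathrm{viol}(f)$, so that $f$ is monotone exactly when $\mathrm{viol}(f)=0$. If $h$ and $h'$ are monotone, then so are $h\wedge h'$ and $h\vee h'$.

Let $\Delta(f,g)$ be the number of strings on which $f$ and $g$ differ. We say that $f$ is *$\epsilon$-far from monotone* if $\Delta(f,g)>\epsilon\cdot 2^n$ for every monotone $g$.

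**Definition 1** *A* tester for monotonicity *receives $n\ge1$ and $\epsilon\in(0,1]$, and may query a function $f:\{0,1\}^n\to\{0,1\}$. With probability at least $2/3$, it must accept if $f$ is monotone, and reject if $f$ is $\epsilon$-far from monotone.*

## 3 The Induction

**Lemma 1** *For every $f:\{0,1\}^n\to\{0,1\}$ there is a monotone $g:\{0,1\}^n\to\{0,1\}$ such that $\Delta(f,g)\le\mathrm{viol}(f)$.*

**Proof:** For $n=0$ take $g=f$. For $n\ge1$, write each string as $xb$, where $x\in\{0,1\}^{n-1}$ and $b\in\{0,1\}$, and let $f_b(x)=f(xb)$. If $v$ is the number of edges $(x0,x1)$ that $f$ violates, then
$$\mathrm{viol}(f)=\mathrm{viol}(f_0)+\mathrm{viol}(f_1)+v .$$
By induction there are monotone $h_0,h_1$ with $\Delta(f_b,h_b)\le \mathrm{viol}(f_b)$. Define $h(xb)=h_b(x)$, and let
$$B=\{x:\ h_0(x)=1 \text{ and } h_1(x)=0\}.$$
Let $c$ be a majority value of $f$ on $B\times\{0,1\}$, breaking ties arbitrarily. Define $g$ to equal $c$ on $B\times\{0,1\}$, and to equal $h$ elsewhere.

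**Claim 1:** *$g$ is monotone.*

**Claim 2:** $\Delta(f,g)\le\Delta(f,h)+v$.

**Proof of Claim 1:** The lower and upper halves of $g$ are $(h_0\wedge h_1,\ h_1)$ if $c=0$, and $(h_0,\ h_0\vee h_1)$ if $c=1$. In both cases each half is monotone, and the lower half is pointwise at most the upper one. $\square$

**Proof of Claim 2:** Only the $2|B|$ strings in $B\times\{0,1\}$ matter. By the choice of $c$, the function $g$ differs from $f$ on at most $|B|$ of them. The function $h$ differs from $f$ on at least $|B|-v$ of them, since it violates all $|B|$ edges $(x0,x1)$ with $x\in B$, whereas $f$ violates at most $v$ of these edges. $\square$

Since $\Delta(f,h)\le\mathrm{viol}(f_0)+\mathrm{viol}(f_1)$, Claim 2 gives $\Delta(f,g)\le\mathrm{viol}(f)$. $\blacksquare$

We now state the algorithm of [6], leaving the number $t$ of trials as a parameter.

**Algorithm 1:** Perform $t$ independent trials of the following form.

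1. Draw a uniform $x\in\{0,1\}^n$ and query $f(x)$.
2. If $f(x)=1$, query the upper neighbors of $x$, and reject if any has value 0.
3. If $f(x)=0$, query the lower neighbors of $x$, and reject if any has value 1.

Accept if no trial rejects.

**Theorem 1** *For any integer $t\ge n/\epsilon$, Algorithm 1 is a tester for monotonicity. It accepts every monotone function with probability 1, and rejects every function that is $\epsilon$-far from monotone with probability greater than $2/3$.*

Taking $t=2n^2/\epsilon$ (rounded either way) gives the main theorem of [6], without its hypothesis.

**Proof:** A trial rejects exactly when $x$ is an endpoint of a violated edge, so a monotone function is never rejected. If $f$ is $\epsilon$-far from monotone, then $\mathrm{viol}(f)>\epsilon\cdot2^n$ by Lemma 1. Each edge has two endpoints and each string lies on $n$ edges, so more than $(2\epsilon/n)\cdot 2^n$ strings are endpoints of violated edges. Hence the algorithm accepts with probability at most $e^{-2\epsilon t/n}\le e^{-2}<1/3$. $\blacksquare$

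The same bound holds for the other test suggested in [6], in which each trial examines one uniformly chosen edge. There are $n2^{n-1}$ edges, so such a trial also rejects with probability greater than $2\epsilon/n$.

## 4 Observations Concerning Lemma 1

The lemma is tight. The function $f(x)=1-x_1$ violates exactly $2^{n-1}$ edges. These edges are disjoint, and any monotone function differs from $f$ at an endpoint of each.

The vote cannot be replaced by a fixed constant. Suppose that $f$ equals 1 only at $0^n$, so that $\mathrm{viol}(f)=n$. If we take $c=1$ at every level of the recursion, we obtain the all-one function, which differs from $f$ on $2^n-1$ strings.

Finally, the proof adapts to product distributions, for which sorting an edge would exchange the values at two strings of unequal probability. Let $\mu$ be the distribution on $\{0,1\}^n$ whose bits are independent, the $i$th being 1 with probability $p_i$. Let $\nu_i(f)$ be the probability, over $z\sim\mu$, that $f$ violates the edge through $z$ in direction $i$.

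**Proposition 1** *For every such $\mu$ and every $f:\{0,1\}^n\to\{0,1\}$, there is a monotone Boolean function $g$ such that*
$$\Pr_{z\sim\mu}[f(z)\ne g(z)]\ \le\ \sum_{i=1}^n 2p_i(1-p_i)\,\nu_i(f).$$

When all $p_i$ equal $1/2$, this is Lemma 1. Up to a constant factor, the bound follows from the dimension reduction theorem of Chakrabarty, Dixit, Jha and Seshadhri [2]. We also mention that Filmus and Minzer [5, Sec. 4.1] refer to a randomized monotonization of functions on the biased cube, which Liu and Meng used in proving Friedgut's DNF conjecture. We know that procedure only through [5], and claim no priority for the random overwriting used below.

**Proof:** We use induction on $n$, the case $n=0$ being trivial. Let $p=p_n$. Obtain $h_0,h_1$ by applying the induction hypothesis to $f_0,f_1$ (under the distribution of the first $n-1$ bits), and define $h$ and $B$ as before. For $i<n$ we have $\nu_i(f)=(1-p)\nu_i(f_0)+p\,\nu_i(f_1)$, and so
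$$\Pr_{z\sim\mu}[f(z)\neq h(z)]\le\sum_{i<n}2p_i(1-p_i)\,\nu_i(f).$$
Define $g$ as before, but choose $c=0$ with probability $p$ and $c=1$ otherwise. The proof of Claim 1 applies to both values of $c$. For a fixed $x\in B$, the probabilities of differing from $f$ at $xb$, taken over the last bit $b$ and the independent choice of $c$, are as follows.

| $(f(x0),f(x1))$ | for $h$ | for $g$ |
|---|---|---|
| $(0,0)$ | $1-p$ | $1-p$ |
| $(1,1)$ | $p$ | $p$ |
| $(0,1)$ | $1$ | at most $1$ |
| $(1,0)$ | $0$ | $2p(1-p)$ |

Only the last row shows an increase, and in that row $f$ violates the edge $(x0,x1)$. For $x\notin B$ nothing changes. Thus the expected error of $g$ exceeds the error of $h$ by at most $2p(1-p)\,\nu_n(f)$, and one of the two values of $c$ gives the required function. $\blacksquare$
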